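# How Many Performance Reviews Does an Employer Need? Near-Optimal Retention of Heterogeneous Workers who Learn

Claude

*Autonomous unpublished manuscript*

An optimal retention policy reconsiders each worker after every task, whereas employers typically hold a few reviews on dates set in advance. We determine how many such reviews are needed when the pool of workers is infinite, performance noise is normal, the quit rate is constant, and rewards increase with experience and are increasing and bi-Lipschitz in ability. Let $H$ be the effective horizon. For every ability distribution with a finite mean, $\log^* H+O(\varepsilon^{-2}\ln(2/\varepsilon))$ scheduled reviews nearly match the Gittins-index policy. The loss is at most $\varepsilon$ times the sum of the value of screening and the optimal policy's hiring and training costs. When reward equals ability and there are no such costs, the best $k$-review policy captures a worst-case fraction $\Theta(1/\ln^{(k)}H)$ of the value of screening, where the $k$-fold logarithm is floored at one. Thus $\log^* H$ is a sharp threshold. For log-concave abilities the dependence on $H$ disappears.

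## 1. Introduction

Employers learn about workers by watching them work. They usually act on what they learn at only a few moments, such as the end of a probation period or the renewal of a contract.

The optimal policy looks different. Arlotto, Chick and Gans (2014), hereafter ACG, study an employer ("she") who hires from an infinite pool. Each worker ("he") has an unknown ability and improves with experience. The employer should recompute the worker's Gittins index after every period and replace him as soon as an untried worker has a better one.

ACG also simulate simpler policies, and they suggest that a single review can do nearly as well. In their example, one review on day 5 costs 2.29% more than the optimum and captures about 77% of the savings from screening. This raises a general question. How much of the value of continuous monitoring can a few reviews deliver, and does the answer depend on the population or on the horizon?

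In Section 3, we formulate the question for normal noise, a constant quit rate and an arbitrary ability distribution with a finite mean. Rewards increase with experience, and their slope in ability lies between two positive constants. We call the model *frictionless* if reward equals ability and there are no hiring costs or learning effects. In Section 4, with $H$ denoting the effective horizon, we prove the following:

- A schedule of $\log^* H+O(\varepsilon^{-2}\ln(2/\varepsilon))$ reviews loses at most $\varepsilon$ times the sum of the value of screening and the optimal policy's hiring and training costs.
- In the frictionless model, the worst-case share of the value of screening that $k$ reviews capture is of order $1/\ln^{(k)}H$. Choosing review dates adaptively does not improve this order.
- For log-concave abilities, including normal ones, the term $\log^* H$ can be dropped. In the frictionless model, one review then captures a universal fraction of the value.

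Here $\log^* H$ is the number of logarithms needed to bring $H$ down to one. It is at most 3 for horizons of up to 3.8 million periods.

The first result is the main one. Rounding the optimal dismissal time to a geometric grid can take on the order of $\varepsilon^{-1}\ln H$ reviews, because that rule may act on every time scale. We show that it is nearly matched by a mixture of rules, each of which needs frequent reviews on only a bounded number of scales. Since the pool is infinite, the employer can use the best of these rules alone. Section 5 covers several positions and several pools.

## 2. Literature review

Jovanovic (1979) models turnover as the outcome of learning about match quality. Gittins (1989) and Banks and Sundaram (1992) provide the index theory for finitely and infinitely many arms. ACG add learning curves and quits, and their evidence on review policies is numerical. Lee et al. (2026) study regret when hiring from a finite pool with costly, delayed replacements. Cetemen et al. (2026) study the timing of a review as an incentive device.

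Iterated logarithms are known in pure exploration, and the closest result is that of Agarwal et al. (2017). For a known gap and fixed confidence, they show that finding the best of $n$ coins in $r$ rounds takes order $n\ln^{(r)}n$ samples, so that $\log^* n$ rounds attain the fully adaptive order. The tower of sample sizes in our Lemma 6 is their idea, and Theorem 2(ii) is a discounted counterpart of their lower bound. Its example is a version of the search for a rare heavy coin (Chandrasekaran and Karp 2014, Jamieson et al. 2016).

Related questions arise for batched bandits (Perchet et al. 2016, Gao et al. 2019) and multistage tests (Bartroff 2007). Those results concern regret rates or tests between fixed hypotheses. Our benchmark is the exact Bayes optimum for each prior. We assume no gap, and the relative loss can be made arbitrarily small. We know of no earlier guarantee of this kind for scheduled reviews. The random offset in our proof is the shifting technique of Hochbaum and Maass (1985).

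## 3. The Retention Problem with Scheduled Reviews

The employer fills one position. Abilities $\theta$ are drawn independently from a known distribution $\nu$ on $\mathbb R$ with a finite mean, and larger values are better. As in Section 6 of ACG, transformed performance is the sum of a base level, a known learning curve and normal noise. After removing the curve and rescaling, each period yields an independent $N(\theta,1)$ *score*. Let $Y_n$ be the sum of a worker's first $n$ scores.

A worker with $n$ periods of experience earns the employer an expected net reward $r_n(\theta)$. The hiring cost is included in $r_0$.

**Assumption 1.** For some $\Lambda\ge1$ and a suitable unit of money,
$$\theta'-\theta\le r_n(\theta')-r_n(\theta)\le\Lambda(\theta'-\theta)\qquad(\theta\le\theta',\ n\ge0).$$
Moreover, $r_n(\theta)$ is nondecreasing in $n$, and $\sup_n\mathbb E r_n(\theta)<\infty$.

Linear costs satisfy the assumption with $\Lambda=1$, for any hiring cost and any bounded, improving learning curve. Lognormal task times satisfy it when ability is bounded and the learning curve is bounded and improving: extend $r_n$ with slope one outside the range of abilities. ACG's main numerical example has exponential costs and unbounded ability, and it is not covered.

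After each period the worker quits with probability $q$, independently of everything else. The discount factor is $\gamma<1$. Put $\delta=\gamma(1-q)$ and $H=1/(1-\delta)$, and assume $H\ge2$.

A *rule* is a possibly randomized stopping time $\tau\in\{1,2,\ldots,\infty\}$ for the scores. The worker is dismissed after $\tau$ periods unless he has already quit. By the renewal argument, applying $\tau$ to every hire yields total expected discounted reward $\rho(\tau)/(1-\gamma)$, where
$$\rho(\tau)=\frac{\sum_{n\ge0}\delta^n\,\mathbb E[r_n(\theta);\tau>n]}{W(\tau)},\qquad W(\tau)=\sum_{n\ge0}\delta^n\,\mathbb P(\tau>n).\tag{1}$$
The supremum $\rho^*$ is the Gittins index of an untried worker, and it is the reward rate of the Gittins-index policy.

A *$k$-review rule* takes values in $\{t_1,\ldots,t_k,\infty\}$ for fixed dates $t_1,\ldots,t_k$. A worker who passes the last review is kept until he quits. A *cutoff rule* dismisses the worker at the first permitted date $n$ at which $Y_n$ is below a fixed number $b_n\in[-\infty,\infty]$.

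**Lemma 1.** *For every set of permitted dismissal dates, a cutoff rule maximizes $\rho$.*

All proofs are in the Appendix. Let $\tau^*$ be an optimal cutoff rule when every date is permitted. The *value of screening* and the *value of $k$ reviews* are
$$V^*=\rho^*-\rho(\infty),\qquad V_k=\sup\{\rho(\tau):\tau\text{ is a $k$-review rule}\}-\rho(\infty).$$

Let $f_n=\lim_m\mathbb Er_m(\theta)-\mathbb Er_n(\theta)$ be the average shortfall due to hiring and inexperience. The *hiring and training cost* of a rule is
$$F(\tau)=W(\tau)^{-1}\sum_{n\ge0}\delta^nf_n\,\mathbb P(\tau>n).$$
We write $F^*=F(\tau^*)$ and $F_0=F(\infty)$. In the frictionless model $r_n(\theta)=\theta$, and both vanish.

Finally, for $x\ge1$ let $\ell_0(x)=x$ and $\ell_k(x)=\max\{1,\ln\ell_{k-1}(x)\}$. Define $\log^*x=\min\{k\ge1:\ell_k(x)=1\}$.

## 4. Performance of Review Policies

### 4.1. How Many Reviews Suffice

**Theorem 1.** *Under Assumption 1 there is a constant $C$, depending only on $\Lambda$, such that for every $\nu$, every $H\ge2$ and every $\varepsilon\in(0,1]$,*
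$$V^*-V_k\le\varepsilon\,(V^*+F^*)\qquad\text{whenever}\qquad k\ge\log^*H+C\varepsilon^{-2}\ln(2/\varepsilon).$$
*In the frictionless model this gives $V_k\ge(1-\varepsilon)V^*$.*

The dates depend on the instance. By Lemma 1, each review only compares the worker's average score with a number announced at hiring.

The proof measures tenure by its cumulative cost and cuts it into long windows. Each window gives a rule with few reviews. Dismissals before the window are replaced by one test. Inside the window, the rule follows $\tau^*$ on a grid. Afterwards, at most $\log^*H$ widely spaced reviews decide whom to keep.

Three facts make this work. Changing a worker's early scores has little effect on his survival unless his ability is already detectable. A randomly placed cut is unlikely to fall near the time at which a given ability becomes detectable. The costs of starting and closing windows, summed over all possible cuts, are bounded independently of the horizon.

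### 4.2. The Cost of Fewer Reviews

An *adaptive $k$-review rule* also holds at most $k$ reviews of each worker. The employer chooses the first date at hiring, and she chooses each later date at the preceding review, using all scores seen so far.

**Theorem 2.** *In the frictionless model there are absolute constants $c,C>0$ such that, for all $H\ge2$ and $k\ge1$:*

(i) *$V_k\ge c\,V^*/\ell_k(H)$ for every $\nu$.*

(ii) *If $\theta=1$ with probability $1/H$ and $\theta=0$ otherwise, then every adaptive $k$-review rule satisfies $\rho(\tau)-\rho(\infty)\le C\,V^*/\ell_k(H)$.*

So a single probation period can forfeit almost all of the value of screening, and each added review replaces the loss factor by its logarithm. Together, the two theorems locate the transition.

**Corollary 1 (Sharp Threshold).** *In the frictionless model, take the infimum of $V_k/V^*$ over nondegenerate $\nu$. Along any sequence of pairs $(k,H)$ with $k\ge1$, this infimum tends to $1$ if $k-\log^*H\to+\infty$, and to $0$ if $k-\log^*H\to-\infty$.*

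### 4.3. Log-Concave Abilities

The hard population in Theorem 2 consists of rare stars among identical ordinary workers. Under a log-concave distribution, a highly selective employer can lower her standard slightly and find many more acceptable workers. This pays for a longer probation.

**Theorem 3.** *Suppose that $\nu$ has a log-concave density.*

(i) *Under Assumption 1, $V^*-V_k\le\varepsilon(V^*+F^*)$ whenever $\varepsilon\in(0,1]$ and $k\ge C\varepsilon^{-2}\ln(2/\varepsilon)$, where $C$ depends only on $\Lambda$.*

(ii) *In the frictionless model, $V_1\ge cV^*$ for an absolute constant $c>0$.*

Both bounds are uniform in the horizon and in the ratio of ability dispersion to noise.

## 5. Extensions: Several Positions and Several Pools

Section 5 of ACG gives two reductions. With several independent positions and an infinite pool, the problem separates by position (see also Bergemann and Välimäki 2001). With finitely many infinite pools, the employer needs only a pool with the best index. Our guarantees therefore carry over to these settings when they are applied to that pool. One review schedule serves every position.

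## 6. Conclusions

Under normal noise, a constant quit rate and Assumption 1, continuous monitoring can be replaced by $\log^*H$ scheduled reviews, plus a number that depends only on the accuracy and on $\Lambda$. The first term is necessary when talent is rare and isolated, and it is unnecessary for log-concave populations. This gives conditions under which the simple policies that ACG propose work, and a remedy when they fail.

We have not optimized the constants, so the theorems describe how the number of reviews scales and do not prescribe a schedule for a particular firm. With hiring and training costs, the loss is measured against $V^*+F^*$ and not against $V^*$ alone. The best dependence on $\varepsilon$ remains open.

## References

Agarwal, A., S. Agarwal, S. Assadi, S. Khanna. 2017. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *Proc. COLT*, PMLR **65** 39–75.

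Arlotto, A., S. E. Chick, N. Gans. 2014. Optimal hiring and retention policies for heterogeneous workers who learn. *Management Science* **60**(1) 110–129. Section numbers and figures quoted here are from the working-paper version.

Bagnoli, M., T. Bergstrom. 2005. Log-concave probability and its applications. *Economic Theory* **26**(2) 445–469.

Banks, J. S., R. K. Sundaram. 1992. Denumerable-armed bandits. *Econometrica* **60**(5) 1071–1096.

Bartroff, J. 2007. Asymptotically optimal multistage tests of simple hypotheses. *Ann. Statist.* **35**(5) 2075–2105.

Bergemann, D., J. Välimäki. 2001. Stationary multi-choice bandit problems. *J. Econom. Dynam. Control* **25**(10) 1585–1594.

Cetemen, D., Y. Kim, F. Li, C. R. Taylor. 2026. Midterm review. arXiv:2609.07871.

Chandrasekaran, K., R. Karp. 2014. Finding a most biased coin with fewest flips. *Proc. COLT*.

Gao, Z., Y. Han, Z. Ren, Z. Zhou. 2019. Batched multi-armed bandits problem. *Proc. NeurIPS*.

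Gittins, J. C. 1989. *Multi-Armed Bandit Allocation Indices*. Wiley, Chichester.

Hochbaum, D. S., W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM* **32**(1) 130–136.

Jamieson, K., D. Haas, B. Recht. 2016. The power of adaptivity in identifying statistical alternatives. *Proc. NIPS*.

Jovanovic, B. 1979. Job matching and the theory of turnover. *J. Political Economy* **87**(5) 972–990.

Lee, C., X. Chao, I. Duenyas. 2026. Sequential hiring of contingent workers through learning-based optimization. arXiv:2606.18438.

Lovász, L., S. Vempala. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* **30**(3) 307–358.

Perchet, V., P. Rigollet, S. Chassang, E. Snowberg. 2016. Batched bandit problems. *Ann. Statist.* **44**(2) 660–681.

## Appendix. Mathematical Results

We prove the results in the order in which they were stated, and we introduce auxiliary lemmas before their first use. The notation $a\lesssim b$ means $a\le Cb$. The positive constants $c$ and $C$ depend only on $\Lambda$ and may change from line to line. *Association* refers to Chebyshev's inequality: two nondecreasing functions of one random variable have nonnegative covariance.

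**Proof of Lemma 1.** Let $\bar\rho$ be the supremum over permitted rules. A rule attains it if and only if it maximizes $\mathbb E\sum_{n<\tau}\delta^n(r_n(\theta)-\bar\rho)$, whose supremum is zero. This is a discounted stopping problem for the Markov chain $(n,Y_n)$, and $\sup_n|r_n(\theta)|$ is integrable.

The posterior given $Y_n=y$ increases with $y$ in the likelihood ratio order. Hence the expected reward and the law of $Y_{n+1}$ increase with $y$. By value iteration, so does the continuation value. Dismissing at the first permitted date at which that value is negative is optimal, and it is a cutoff rule. ∎

### Notation and preliminary estimates

Shift ability so that $0$ is a **median** of $\nu$. Add a constant to the rewards so that $\mathbb Er_n\to0$. Then $r_n=v_n-f_n$ with $\mathbb Ev_n(\theta)=0$, and $\rho(\infty)=-F_0$.

Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for conditioning on ability. An unsubscripted $\mathbb E$ also averages over $\nu$. For a rule $\tau$, set
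$$S_\theta(n)=\mathbb P_\theta(\tau>n),\qquad S(n)=\mathbb ES_\theta(n),\qquad W_\theta=\sum_n\delta^nS_\theta(n).$$
A rule is *monotone* if it is nondecreasing in each score, as cutoff rules are. In that case $S_\theta(n)$ is nondecreasing in $\theta$, and $S_0(n)\le2S(n)$. Note also that $\delta^n\ge1/4$ for $n\le H$.

For bounded nondecreasing $\varphi$,
$$\mathbb E[v_n\varphi]\ge\operatorname{Cov}(\theta,\varphi(\theta))\ge\tfrac14\,\mathbb E\big[|\theta|\,|\varphi(\theta)-\varphi(0)|\big].\tag{2}$$
The first inequality holds because $v_n(\theta)-\theta$ is nondecreasing. For the second, write the covariance as $\frac12\mathbb E[(\theta-\theta')(\varphi(\theta)-\varphi(\theta'))]$. The independent copy $\theta'$ lies weakly on the other side of $0$ with probability at least $1/2$.

Put $\kappa=H^{-1/2}$, $\omega(\theta)=\min\{1,|\theta|/\kappa\}$ and $B=\mathbb E[|\theta|\omega(\theta)]$. Consider one review at $t=\lceil H\rceil$ with cutoff $0$. Its hiring and training cost is at most $2F_0$. Applying (2) to $\varphi(\theta)=\Phi(\theta\sqrt t)$, where $\Phi$ is the normal distribution function, shows that its rate is at least $cB-2F_0$. Thus
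$$B\lesssim V_1+F_0.\tag{3}$$

In Lemmas 2–5, fix $\Delta>0$ with $F_0\le\Delta$ and $B\lesssim\Delta$. Define
$$T=\min\{H,\Delta^{-2}\},\qquad\bar v(\theta)=|\theta|+\mathbb E|\theta|,\qquad\chi(\theta)=\Delta+\bar v(\theta)\omega(\theta).$$
We have $|v_n|\le\Lambda\bar v$, $\mathbb E|\theta|\le\kappa+B$, and $|\theta'|\omega(\theta)\le|\theta'|\omega(\theta')+|\theta|\omega(\theta)$. Hence
$$\chi\lesssim\Delta+|\theta|\omega,\qquad\mathbb E\chi\lesssim\Delta,\qquad\mathbb E|\theta|\lesssim T^{-1/2},\qquad\bar v\lesssim\chi\ \text{ if }|\theta|\ge\kappa\text{ or }\Delta\ge\kappa.\tag{4}$$

Our cost clock is given by
$$\psi_n=\Delta+f_n,\qquad\Psi(t)=\sum_{n<t}\psi_n,\qquad Q=Q(\tau)=\sum_n\delta^n\psi_nS(n).$$
Since $\psi_n$ is nonincreasing and $F_0\le\Delta$,
$$t\psi_t\le\Psi(t),\qquad\sum_{n\ge t}\delta^n\psi_n\le2\delta^t\Delta H,\qquad\Delta t\le\Psi(t)\lesssim\Delta\max\{t,H\}.\tag{5}$$
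Define the *scales* by $u_0=1$ and $u_{i+1}=\min\{u:\Psi(u)\ge2\Psi(u_i)\}$, and put $u_{-1}=0$. By concavity of $\Psi$, for $i\ge0$,
$$u_{i+1}\ge2u_i,\qquad2\Psi(u_i)\le\Psi(u_{i+1})\le3\Psi(u_i).$$
Finally, let $\beta(s)=\mathbb E_0[\exp(Y_s^2/(160s));\tau>s]$ for $s\ge1$, and let $\beta(0)=1$.

**Lemma 2.** *For a monotone rule, $\sum_{i\ge0:\,u_i\le H}\Psi(u_i)\big(\beta(u_i)+S(u_i)\big)\lesssim Q$.*

*Proof.* Geometric growth gives
$$\sum_{u_i\le H}\Psi(u_i)S(u_i)\le2\,\mathbb E\Psi(\tau\wedge\lfloor H\rfloor)\le8Q.$$
Let $\xi_j$ be the sum of the scores in $(u_{j-1},u_j]$, scaled to have variance one. Then $|Y_{u_i}|/\sqrt{u_i}\le\sum_{j\le i}2^{-(i-j)/2}|\xi_j|$. Since $(\sum_{m\ge0}2^{-m/4})^2<40$, we get $Y_{u_i}^2/u_i\le40\max_j2^{-(i-j)/2}\xi_j^2$. Therefore
$$\exp\big(Y_{u_i}^2/(160u_i)\big)\le e+\sum_{j\le i}e^{\xi_j^2/4}\,\mathbf 1\{\xi_j^2>4\cdot2^{(i-j)/2}\}.$$
Under $\mathbb P_0$, the variable $\xi_j$ is standard normal and independent of $\{\tau>u_{j-1}\}$. Also $\mathbb E_0[e^{\xi_j^2/4};\xi_j^2>4x]\le2e^{-x/2}$. Thus
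$$\beta(u_i)\le eS_0(u_i)+2\sum_{j\le i}\exp\big(-2^{(i-j)/2}/2\big)S_0(u_{j-1}).$$
Multiply by $\Psi(u_i)\le3^{i-j}\Psi(u_j)$ and sum over $i$. The result is $\lesssim\Psi(1)+\sum_{u_j\le H}\Psi(u_j)S(u_j)\lesssim Q$. ∎

Let $\mathbb P_\theta^s$ be the law under which the first $s$ scores have mean $0$ and the later ones have mean $\theta$.

**Lemma 3.** *Let $x=|\theta|\sqrt s$, $Z\ge1$ and $xZ\le1$. Then $S_\theta(s)\lesssim\beta(s)$. For every random variable $X$ with $0\le X\le\mathbf 1\{\tau>s\}$,*
$$|\mathbb E_\theta X-\mathbb E_\theta^sX|\lesssim x\big(Z\,\mathbb E_\theta X+e^{-Z^2/320}\beta(s)\big).$$

*Proof.* The case $s=0$ is trivial. Otherwise put $z=Y_s/\sqrt s$. The density $D=d\mathbb P_\theta/d\mathbb P_\theta^s$ satisfies $|\ln D|\le x|z|+x^2/2$. So $D\lesssim e^{z^2/160}$, which gives the first claim. On $\{|z|\le Z\}$ we have $|D-1|\lesssim xZD$. On $\{|z|>Z\}$ we have $|D-1|\lesssim xe^{z^2/320}\le xe^{-Z^2/320}e^{z^2/160}$. Multiply by $X$ and integrate under $\mathbb P_\theta^s$. ∎

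**Lemma 4.** *Let $\tau$ be monotone and $|\theta|\le\kappa$. For $i\ge0$, let $X_i$ depend on the first $u_i$ scores, with $|X_i|\le\delta^{u_{i-1}/2}\Psi(u_i)\mathbf 1\{\tau>u_{i-1}\}$. Then*
$$\sum_i|\mathbb E_\theta X_i-\mathbb E_0X_i|\lesssim\omega(\theta)Q.$$

*Proof.* Suppose that $s\le\min\{n,H\}$ and that $|X|\le\mathbf 1\{\tau>s\}$, where $X$ depends on $n$ scores. Apply Lemma 3 with $Z=1$ to the positive and negative parts of $X$. The total variation bound for normal shifts gives $|\mathbb E_\theta^sX-\mathbb E_0X|\le|\theta|\sqrt n\,S_0(s)$. Together these yield
$$|\mathbb E_\theta X-\mathbb E_0X|\lesssim|\theta|\sqrt n\,\beta(s).$$

If $u_{i-1}\le H$, take $s=u_{i-1}$. By (5), $u_i\lesssim H$, so the $i$th term is $\lesssim\omega\Psi(u_i)\beta(u_{i-1})$. Lemma 2 bounds the sum of these terms.

If $y_i=u_{i-1}/H>1$, let $s$ be the largest scale not exceeding $H$. Then $\Psi(s)\ge\Delta H/3$ and $\Delta u_i\le\Psi(u_i)\lesssim\Delta Hy_i$. The $i$th term is therefore $\lesssim\omega\,y_i^{3/2}e^{-y_i/2}\Psi(s)\beta(s)$. The $y_i$ at least double at each step, so Lemma 2 bounds this sum too. ∎

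For a target rate $\lambda$ with $|\lambda|\le2\Delta$, put $g_n=r_n-\lambda$ and define the *surplus*
$$J(\tau)=\sum_n\delta^n\,\mathbb E[g_n(\theta);\tau>n]=(\rho(\tau)-\lambda)W(\tau).$$
Note that $|g_n-v_n|\le2\psi_n$.

**Lemma 5 (Rounding).** *Let $0<\eta\le1/4$ and $\bar n=\lceil2H\ln(1/\eta)\rceil$. There is a set $G\subseteq\{1,\ldots,\bar n\}$ such that, for integers $0\le s<t$,*
$$|G\cap(s,t]|\lesssim\eta^{-1}\Big(1+\ln\frac{\Psi(t)}{\Psi(s\vee1)}\Big).$$
*If $\tau$ is nonrandomized and monotone, and $\tau'$ is $\tau$ rounded up to $G\cup\{\infty\}$, then $\tau'$ is monotone, $Q(\tau')\le2Q(\tau)$ and $J(\tau')\ge J(\tau)-C\eta Q(\tau)$.*

*Proof.* Start from $d_0=0$. Let $d_{i+1}$ be the largest $d\le\bar n$ with $\Psi(d)\le(1+\eta)\Psi(d_i+1)$, and stop at $\bar n$. Let $G$ consist of the positive $d_i$. Except at the last step, $\Psi(d_{i+1}+1)>(1+\eta)\Psi(d_i+1)$. This proves the counting bound.

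On $\{\tau<\infty\}$,
$$D:=\sum_{\tau\le n<\tau'}\delta^n\psi_n\le2\eta\,\delta^{\tau/2}\Psi(\tau)\le4\eta\sum_{n<\tau}\delta^n\psi_n.\tag{6}$$
The first inequality follows from the construction if $\tau\le\bar n$, and otherwise from (5) and $\delta^{\bar n/2}\le\eta$. The second follows by keeping only the terms with $n<\lceil\tau/2\rceil$. Thus $Q(\tau')\le2Q$, where $Q=Q(\tau)$.

Put $\varphi_\theta=\sum_{\tau\le n<\tau'}\delta^nv_n(\theta)$, so that $|\varphi_\theta|\lesssim\bar v(\theta)D/\Delta$. Since $\mathbb Ev_n=0$, we have $\int\mathbb E_0\varphi_\theta\,d\nu=0$. Hence
$$J(\tau)-J(\tau')\le\int(\mathbb E_0\varphi_\theta-\mathbb E_\theta\varphi_\theta)\,d\nu+8\eta Q.$$
We bound the integrand in three ranges.

- For $|\theta|\le\kappa$, apply Lemma 4 to a multiple of $\varphi_\theta\mathbf 1\{u_{i-1}<\tau\le u_i\}$. By (6), the integrand is $\lesssim\eta\chi Q/\Delta$.
- For $\theta<-\kappa$, monotonicity and (6) give $\mathbb E_\theta D+\mathbb E_0D\lesssim\eta Q$. The same bound follows from (4).
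- For $\theta>\kappa$, we have $v_n(\theta)\ge-\Lambda\int(\theta'-\theta)^+\nu(d\theta')\ge-\Lambda B$. The integrand is therefore $\lesssim\eta\chi Q/\Delta+\mathbb E_\theta D$.

Each bound has integral $\lesssim\eta Q$. ∎

The next rule, which we call a *ladder*, uses the tower of sample sizes of Agarwal et al. (2017). Its cutoffs decrease, which makes a late dismissal unlikely at every ability.

**Lemma 6 (Ladder).** *Let $a_0\in\mathbb R$, $a>0$, $0<\eta\le1/2$, $N\ge1$ and $k\ge1$. There is a monotone $k$-review rule $\zeta$ such that:*

(i) *$\mathbb E_\theta[\zeta;\zeta<\infty]\lesssim(1+a^{-2})\ln(1/\eta)\,\ell_k(N)$ for all $\theta$;*

(ii) *$\mathbb P_\theta(\zeta=\infty)\ge1-\eta$ for $\theta\ge a_0+a$;*

(iii) *$\mathbb P_\theta(\zeta=\infty)\le1/N$ for $\theta\le a_0$.*

*Proof.* Put $m=256\lceil\ln(2/\eta)\rceil$ and $y_j=\ell_{k+1-j}(N)$, so that $y_{j-1}\le y_j\le e^{y_{j-1}}$. Stage $j\le k$ observes $n_j=8^jm\lceil a^{-2}\rceil\lceil y_j\rceil$ new scores. It dismisses the worker if their mean is below $a_0+2^{-j}a$.

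The normal tail bound gives (ii), because $\sum_j\exp(-8^{j-1}m)\le\eta$. Applied to stage $k$, it gives (iii).

Dismissal at stage $j\ge2$ requires passing stage $j-1$ and then failing a lower cutoff. For each $\theta$, one of these two events requires a deviation of at least $2^{-j-1}a$. Its probability is thus at most $\exp(-2^{j+2}y_{j-1})$. Stage $j$ ends by time $2n_j\lesssim8^jm(1+a^{-2})e^{y_{j-1}}$. Summing over $j\ge2$ and adding $n_1$ proves (i). ∎

### The main theorems

**Proof of Theorem 1.** We may assume $V^*>0$. Set $\Delta=V^*+F^*$. Association in $n$ gives $F_0\le F^*$, and (3) gives $B\lesssim\Delta$. Also $|\rho^*|=|V^*-F_0|\le\Delta$. Take
$$\lambda=\rho^*-\varepsilon\Delta,\qquad\eta=c_0\varepsilon,\qquad K=\eta^{-2},\qquad L=\lceil\eta^{-1}\ln(1/\eta)\rceil,$$
where $c_0=c_0(\Lambda)$ is sufficiently small. The implied constants below do not depend on $c_0$. Suppose, for a contradiction, that every $k$-review rule has $J<0$.

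We have $J(\tau^*)=\varepsilon\Delta W(\tau^*)\ge\varepsilon Q(\tau^*)/2$. Lemma 5 therefore gives a monotone rule $\tau$, with values in $G\cup\{\infty\}$, such that
$$J(\tau)\ge\varepsilon Q/8.\tag{7}$$
From now on, $S$, $W$, $\beta$ and $Q$ refer to this rule.

Since $\rho(\tau)\le\Delta$, we have $\sum_n\delta^n\mathbb E[v_nS_\theta(n)]\le Q$. By (2), $\mathbb E[|\theta||W_\theta-W_0|]\le4Q$. With (4) and $W_0\le2W$, this yields $\mathbb E[\chi W_\theta]\lesssim Q$. Consequently,
$$Q_\theta:=\sum_n\delta^n(\chi(\theta)+\psi_n)(S_\theta(n)+S_0(n))\qquad\text{satisfies}\qquad\mathbb EQ_\theta\lesssim Q.\tag{8}$$

Let $U_t(\theta)=\sum_{n\ge t}\delta^ng_n(\theta)$ be the surplus from keeping a worker from tenure $t$ onward. It is continuous and increasing, with a unique zero $\theta_t$. Since $|v_n(0)|+\Delta\lesssim T^{-1/2}$, we have
$$\begin{aligned}\theta\le-KT^{-1/2}&\ \Longrightarrow\ g_n(\theta)<0,\\ \theta\ge KT^{-1/2}&\ \Longrightarrow\ g_n(\theta)\ge-2\psi_n,\ \text{ and }\ U_t(\theta)\gtrsim K\Delta H\text{ for }t\le H.\end{aligned}\tag{9}$$

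*Step 1: Windows.* Choose $I$ uniformly from $\{0,\ldots,L-1\}$. The *cuts* $s_1<\cdots<s_p$ are the scales $u_i\le T/K^4$ with $i\equiv I\pmod L$. There may be none. Put $s_0=0$ and
$$s_{p+1}=\begin{cases}\infty&\text{if }\Delta<\kappa,\\ \lceil\eta^{-4}(1+\Delta^{-2})\rceil&\text{if }\Delta\ge\kappa.\end{cases}$$
For $0\le j\le p$ we have
$$\Psi(s_{j+1})\le4^L\,\Psi(s_j\vee1),\tag{10}$$
where an infinite $s_{p+1}$ is to be replaced by $\bar n$. For $j<p$ the ratio is at most $3^L$. For $j=p$, let $u$ be the first scale above $T/K^4$ with index congruent to $I$. Then $\Psi(u)\le3^L\Psi(s_p\vee1)$, and the endpoint is $\lesssim\eta^{-12}u$. The ratio is thus at most $C\eta^{-12}3^L\le4^L$.

By Lemma 2,
$$R:=\sum_{j=1}^p\Psi(s_j)(\beta(s_j)+S(s_j))\lesssim Q,\qquad\mathbb E_IR\lesssim Q/L.\tag{11}$$

*Step 2: Closing a window.* To each window with finite end $t=s_{j+1}$, attach a ladder $\zeta_j$ that uses the scores after $t$. It has error $\eta$, parameter $N_j=\min\{H,1+\Delta H/(\eta\Psi(t))\}$, and $\log^*N_j$ stages. Its other parameters, and a cost bound $\Gamma_j$, are
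$$\begin{aligned}j<p:&\quad a_0=a=t^{-1/2},&&\Gamma_j=\ln(1/\eta)\,\Psi(t);\\ j=p:&\quad a_0=\theta_t,\quad a=\eta\Delta,&&\Gamma_p=\eta\,\delta^t\Psi(t).\end{aligned}$$
In both cases $\delta^t\Delta H/N_j\le\Gamma_j$, and $U_t\ge0$ on $[a_0,\infty)$. Put $\Theta_j=[a_0+a,\infty)$. If $s_{p+1}=\infty$, put $\Theta_p=\emptyset$.

Let $e_j(\theta)=\mathbb E_\theta\sum_{t\le n<t+\zeta_j}\delta^ng_n(\theta)$. We claim that, for every bounded nondecreasing function $\pi\ge0$ of ability,
$$\mathbb E[\pi e_j]\ge(1-\eta)\,\mathbb E[\pi U_t;\Theta_j]-C\Gamma_j\,\mathbb E\pi.\tag{12}$$

First let $j<p$. For $\theta>a_0$, (9), (5) and Lemma 6(i) give $e_j\ge\mathbb P_\theta(\zeta_j=\infty)U_t-C\Gamma_j$. For the remaining abilities, note that $\mathbb E[v_n;\theta\le a_0]=-\mathbb E[v_n;\theta>a_0]\ge-C\Delta$. Hence $\mathbb E[g_n\mid\theta\le a_0]\ge-C\psi_n$. Association under this conditional law gives
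$$\mathbb E[\pi e_j;\theta\le a_0]\ge-C\,\mathbb E\pi\sum_{n\ge t}\delta^n\psi_n\,\mathbb P_{a_0}(\zeta_j>n-t)\ge-C\Gamma_j\,\mathbb E\pi,$$
by (5) and Lemma 6(i) and (iii). With Lemma 6(ii), this proves (12).

Now let $j=p$, so that $\Delta\ge\kappa$. Here $\mathbb E_\theta[\zeta_p;\zeta_p<\infty]\lesssim\eta t$, and $g_n\ge g_t$ for $n\ge t$. Therefore
$$e_p\ge(1-\eta)U_t\mathbf 1_{\Theta_p}-U_t^-/N_p-C\eta t\,\delta^tg_t^-.$$
The negative parts are nonincreasing in $\theta$. By (4) and (5), $\mathbb EU_t^-\lesssim\delta^t\Delta H$ and $\mathbb Eg_t^-\lesssim\psi_t$. Association again gives (12).

The rule that keeps everyone until $t$ and then applies $\zeta_j$ has at most $k$ reviews, so its surplus is negative. Its first $t$ periods contribute at least $-2\Psi(t)$. Taking $\pi=1$ in (12), we obtain
$$\mathbb E[U_t;\Theta_j]\lesssim\ln(1/\eta)\,\Psi(t).\tag{13}$$

*Step 3: One rule for each window.* The rule $\tau_0$ follows $\tau$ through date $s_1$ and then applies $\zeta_0$. For $j\ge1$, the rule $\tau_j$ proceeds as follows.

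1. Keep the worker until $s_j$, and dismiss him then if $Y_{s_j}<0$.
2. Replace his first $s_j$ scores by an independent artificial record drawn from $\mathbb P_0(\,\cdot\mid\tau>s_j)$.
3. Follow $\tau$ on the modified record through date $s_{j+1}$, and then apply $\zeta_j$.

A window with infinite end has no ladder. By Lemma 5 and (10), each $\tau_j$ has at most $\log^*H+CL/\eta$ review dates. This is at most $k$ when the constant in the theorem is large enough.

Give the rules weights $w_0=1$ and $w_j=2S_0(s_j)$, omitting any rule of weight zero. For $s_j\le n\le s_{j+1}$,
$$w_j\,\mathbb P_\theta(\tau_j>n)=A_\theta^j(n):=2\Phi(\theta\sqrt{s_j})\,\mathbb P_\theta^{s_j}(\tau>n).$$
This function is nondecreasing in $\theta$. Monotonicity of $\tau$ also gives
$$A_\theta^j(n)\le2S_\theta(n)\ \ (\theta\ge0),\qquad A_\theta^j(n)\le2\Phi(\theta\sqrt{s_j})S_0(n)\ \ (\theta\le0).\tag{14}$$
In particular, $\mathbb EA_\theta^j(n)\lesssim S(n)$.

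Choose $Z$ with $e^{-Z^2/320}=16^{-L}$. For small $\eta$ we have $1\le Z\le1/\eta$. If $|\theta|\sqrt{s_j}\le1/K$, then $|\theta|\sqrt{s_j}\le\omega(\theta)/K$, because $s_j\le H/K^4$. For such $\theta$, Lemma 3 and the inequality $|2\Phi(x)-1|\le|x|$ give
$$|A_\theta^j(n)-S_\theta(n)|\lesssim\omega(\theta)\big(\eta S_\theta(n)+16^{-L}\beta(s_j)\big).\tag{15}$$

Define
$$M(\theta)=\sum_{j=0}^p\Big[\sum_{s_j\le n<s_{j+1}}\delta^ng_n(\theta)A_\theta^j(n)+(1-\eta)\mathbf 1_{\Theta_j}(\theta)\,A_\theta^j(s_{j+1})\,U_{s_{j+1}}(\theta)\Big].$$
We call the terms that contain $U$ *ladder terms*. They are nonnegative. The periods before $s_j$ contribute at least $-2w_j\Psi(s_j)$ to $w_jJ(\tau_j)$. Apply (12) with $\pi(\theta)=A_\theta^j(s_{j+1})$, and use $\delta^t\Psi(t)S(t)\le Q$ for the last window. This gives
$$0>\sum_jw_jJ(\tau_j)\ge\mathbb EM(\theta)-C\ln(1/\eta)R-C\eta Q.\tag{16}$$

*Step 4: Comparison at each ability.* Let $J_\theta=\sum_n\delta^ng_n(\theta)S_\theta(n)$, so that $J(\tau)=\mathbb EJ_\theta$.

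Call $\theta$ *exposed* if $1/K<|\theta|\sqrt{s_j}<K$ for some cut $s_j$. At most $1+4\log_2K$ scales lie in this range, so a given $\theta$ is exposed with probability $\lesssim\eta$. An exposed ability has $|\theta|\ge\kappa$. Hence (4) and (14) give $J_\theta-M(\theta)\lesssim Q_\theta$.

Suppose now that $\theta$ is not exposed. Let $j\le p$ be the last index with $|\theta|\sqrt{s_j}\le1/K$, and put $t=s_{j+1}$. We have $|g_n|\omega\lesssim\chi+\psi_n$. By (15), the terms of $J_\theta$ and $M(\theta)$ with $n<t$ differ in total by
$$\lesssim\eta Q_\theta+16^{-L}\sum_{i=0}^p\beta(s_i)\sum_{n<s_{i+1}}\delta^n(\chi+\psi_n).\tag{17}$$
Discard the ladder terms of the windows before $j$. Let $J'$ and $M'$ be what remains of $J_\theta$ and $M(\theta)$. Both vanish if $t=\infty$.

If $t<\infty$, then either $j<p$ and $|\theta|\ge Kt^{-1/2}$, or $j=p$ and $\Delta\ge\kappa$. In both cases (4) gives $|J'|\lesssim Q_\theta$. Moreover, $g_n$ increases with $n$ and $S_\theta(n)$ decreases. Association in $n$ therefore gives
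$$J'\le U_t(\theta)\,\bar S,\qquad\bar S=\frac1{\delta^tH}\sum_{n\ge t}\delta^nS_\theta(n)\le S_\theta(t).\tag{18}$$
There are three cases.

(a) *$j<p$ and $\theta<0$.* By (9), $J'\le0$. By (14), $A_\theta^i(n)\le2\Phi(-K)S_0(n)$ for $i>j$. Thus $M'\ge-C\eta Q_\theta$.

(b) *$j=p$ and $\theta\notin\Theta_p$.* Here $M'=0$ and $U_t(\theta)\le\Lambda\eta\Delta\delta^tH$. By (18), $J'\lesssim\eta Q_\theta$.

(c) *$\theta\in\Theta_j$.* This includes the case $j<p$, $\theta>0$. By (5), (9) and (14), any later windows contribute at least $-8\Delta HS_\theta(t)\ge-C\eta U_tS_\theta(t)$ to $M'$. Applying (15) to the ladder term of window $j$ gives
$$M'\ge(1-C\eta)U_tS_\theta(t)-C\,16^{-L}\beta(s_j)U_t.$$
By (18), $U_tS_\theta(t)\ge J'$.

In every case, therefore,
$$J'-M'\lesssim\eta Q_\theta+16^{-L}\beta(s_j)\,U_t(\theta)\mathbf 1_{\Theta_j}(\theta).\tag{19}$$

*Step 5: Conclusion.* Integrate (17) and (19) over $\theta$. By (4), (5), (10), (11) and (13), the terms with the factor $16^{-L}$ total at most
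$$C\,4^{-L}\ln(1/\eta)\,(\Psi(1)+R)\lesssim\eta Q.$$
Add the exposed abilities and average over $I$. By (8), $\mathbb E_I\mathbb EM(\theta)\ge J(\tau)-C\eta Q$. Now (7), (11) and (16) give $0>(\varepsilon/8-C\eta)Q$. This is false for small $c_0$. Hence some $k$-review rule has $\rho\ge\lambda$, as required. ∎

The proofs of Theorems 2 and 3(ii) use the following two estimates.

**Lemma 7.** *In the frictionless model:*

(i) *For $N\ge1$ and $a\ge\max\{2\kappa,16V_k\}$,*
$$H\,\mathbb E[\theta;\theta\ge a]\lesssim V_k\big((1+a^{-2})\ell_k(N)+H/N\big).$$

(ii) *Suppose that $\Delta>0$, $B\lesssim\Delta$, and*
$$H\,\mathbb E[\theta;\theta\ge a]\lesssim\Delta(1+a^{-2})\quad\text{for all }a\ge a_*:=\max\{\kappa,16\Delta\}.\tag{20}$$
*Then $V^*\lesssim\Delta$.*

*Proof.* (i) Use the $k$-stage ladder with $a_0=a/2$, gap $a/2$ and $\eta=1/2$. Put $\pi_\theta=\mathbb P_\theta(\zeta=\infty)$ and $t=(1+a^{-2})\ell_k(N)+H/N$. Then
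$$H\pi_\theta\le W_\theta\le Ct+H\pi_\theta\mathbf 1\{\theta>a/2\}.$$
By (2), $V_kW\ge\frac14H\,\mathbb E[\theta\pi_\theta;\theta>a/2]-CtB$. Together with (3), this gives
$$H\,\mathbb E[(\theta/4-V_k)\pi_\theta;\theta>a/2]\lesssim tV_k.$$
On this range $\theta/4-V_k\ge\theta/8$, and $\pi_\theta\ge1/2$ for $\theta\ge a$. This proves (i).

(ii) Consider the rule $\tau^*$. Here $Q=\Delta W$, $u_i=2^i$, and $V^*W=\mathbb E[v_0(\theta)(W_\theta-W_0)]$.

For $|\theta|\le\kappa$, apply Lemma 4 to $X_i=\Delta\sum_{u_{i-1}\le n<u_i}\delta^n\mathbf 1\{\tau>n\}$. It gives $|W_\theta-W_0|\lesssim\omega W$. For $\theta<-\kappa$, we have $|W_\theta-W_0|\le2W$. By (4), these two ranges contribute $\lesssim\Delta W$.

For $\theta>\kappa$, the integrand is $\lesssim(\Delta+\theta)W_\theta$. It therefore suffices to bound $\mathbb E[\theta W_\theta;\theta>a_*]$. By (20), abilities above $\max\{a_*,1\}$ contribute $\lesssim\Delta\le\Delta W$.

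Group the other abilities by the power of two $s\le H$ for which $s\le\theta^{-2}<2s$. Lemmas 3 and 2 give
$$W_\theta\lesssim1+\sum_{2^i<s}2^i\beta(2^i)+H\beta(s)\lesssim W+H\beta(s).$$
By (20), the integral of $H\theta$ over this group is $\lesssim\Delta s$. The total is thus $\lesssim BW+\Delta\sum_ss\beta(s)\lesssim\Delta W$. ∎

**Proof of Theorem 2.** (i) If $B=0$, then $\nu$ is degenerate and $V^*=0$. Otherwise put $\Delta=\ell_k(H)V_k$, so that $B\lesssim\Delta$ by (3). For $a\ge2\kappa$, Lemma 7(i) with $N=H$ gives (20). For $\kappa\le a<2\kappa$, the left side of (20) is at most $HB\lesssim\Delta a^{-2}$. Lemma 7(ii) now gives the claim.

(ii) First, $V^*\gtrsim1$. For $H<4$ this follows from (3). For $H\ge4$, either $V^*\ge1/16$, or Lemma 7(i) applies with $a=1$, $N=H$ and $\log^*H$ reviews.

Every rule has $\rho(\tau)-\rho(\infty)\le\min\{1,2W_1/(HW_0)\}$. We may therefore assume $\ell_k(H)>16$, and it suffices to show that $W_1/H\lesssim W_0/\ell_k(H)$.

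Put $x_j=\ell_{k+1-j}(H)/4$ for $1\le j\le k$, and $x_{k+1}=\sqrt H$. Then $x_j\ge e^{2x_{j-1}}$ for $j\ge2$. For a worker who has passed $j-1$ reviews, let $t_j$ be the date of the next one, with $t_j=\infty$ if there is none. Let $E_1=\{t_1>x_1\}$. For $2\le j\le k+1$, let $E_j$ be the event that he passes $j-1$ reviews, $t_{j-1}\le x_{j-1}$, and $t_j>x_j$.

If $\tau>\sqrt H$, then some $E_j$ occurs. On $E_j$ we have $\tau>x_j$, so $\mathbb P_0(E_j)\le4W_0/x_j$. The event $E_1$ does not depend on the scores, so $\mathbb P_1(E_1)=\mathbb P_0(E_1)$. For $j\ge2$, the event $E_j$ depends only on the first $\lfloor x_{j-1}\rfloor$ scores. The Cauchy–Schwarz inequality and $W_0\ge1$ then give
$$\mathbb P_1(E_j)\le\big(\mathbb P_0(E_j)e^{x_{j-1}}\big)^{1/2}\le2W_0e^{-x_{j-1}/2}.$$
Hence $W_1/H\le(\sqrt H+1)/H+\sum_j\mathbb P_1(E_j)\lesssim W_0/x_1$. ∎

**Proof of Corollary 1.** The first limit follows from Theorem 1. If $\log^*H-k\to\infty$, then $\ell_k(H)\to\infty$, and Theorem 2(ii) gives the second. ∎

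**Proof of Theorem 3.** Put $\sigma=\mathbb E|\theta|$. We use two standard properties of log-concave densities. The function $y\mapsto\mathbb P(\theta\ge y)$ is log-concave (Bagnoli and Bergstrom 2005). Also $\mathbb P(|\theta|\ge y)\le Ce^{-cy/\sigma}$ with absolute constants (Borell's lemma; see, e.g., Lovász and Vempala 2007).

The second property gives $\mathbb E|\theta|^m\lesssim\sigma^m$ for $m=3,4$. It also gives $\mathbb E[|\theta|;E]\lesssim\sigma\alpha\ln(e/\alpha)$ for any event $E$ of probability $\alpha$. Finally, by restricting to $|\theta|\ge\sigma/2$, we have
$$B\gtrsim\sigma\min\{1,\sigma/\kappa\}.\tag{21}$$

(i) Keep the notation from the proof of Theorem 1, now with $k\ge CL/\eta$. Put $\lambda'=\lambda-2\Lambda\varepsilon\Delta$. After rescaling $\varepsilon$, it suffices to find a $k$-review rule with rate at least $\lambda'$. Suppose that there is none.

For a window with finite end $t=s_{j+1}$, put $x=\Psi(t)/(\Delta H)$ and $y=\ln(1/x)$. If $y\le\eta^{-3}$, its ladder has $\log^*N_j\lesssim\ln(1/\eta)$ stages, and we keep it. If $y>\eta^{-3}$, we claim that
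$$\mathbb E[U_t;\Theta_j]\le5^{-L}\Psi(t).\tag{22}$$
Given the claim, replace each such ladder by dismissal at $t$. Inequality (13) still holds. Since $A_\theta^j\le w_j$, the lower bound in (16) falls by at most $(4/5)^L\sum_jw_j\Psi(s_j\vee1)\lesssim\eta Q$. All rules used now have $\lesssim L/\eta$ reviews, and Step 5 gives the same contradiction.

It remains to prove (22). Note that $t\le xH$.

Suppose first that $\Delta<\kappa$, so that $j<p$. By (21), $\sigma^2\lesssim\Delta\kappa$. On $\Theta_j$ we have $U_t\lesssim H\theta$. Hence
$$\mathbb E[U_t;\Theta_j]\lesssim H\sigma^4t^{3/2}\lesssim\Delta^2t^{3/2}\le x^{1/2}\Psi(t),$$
which gives (22) for small $\eta$.

Suppose next that $\Delta\ge\kappa$ and that (22) fails. Here $\sigma\lesssim\Delta$, $\theta_t\le C\Delta$ and $U_t\lesssim H(|\theta|+\Delta)$. With $\alpha=\nu(\Theta_j)$ we get $\alpha\ln(e/\alpha)\gtrsim5^{-L}x$, and so
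$$\alpha\gtrsim5^{-L}x/y.$$
The exponential tail bound now gives $\inf\Theta_j\lesssim\Delta y$. For $j<p$ this implies $\Delta^{-2}\lesssim y^2t$, and for $j=p$ that bound holds by definition. Set $t'=t+\lceil8y/(\varepsilon\Delta)^2\rceil$. Then $t'\lesssim\varepsilon^{-2}y^3t$. Consequently $t'\le H$ and $\Psi(t')\lesssim\varepsilon^{-2}y^3x\Delta H$.

We have $\mathbb P(\theta\ge\theta_t)\ge\alpha$ and $\mathbb P(\theta\ge0)\ge1/2$. Since $\theta_t\le C\Delta$, log-concavity gives
$$\mathbb P(\theta\ge\theta_t-\varepsilon\Delta)\ge\tfrac12\alpha^{1-c\varepsilon}.$$

Hold one review at $t'$, and keep the worker if his mean score is at least $\theta_t-3\varepsilon\Delta/2$. Abilities above $\theta_t-\varepsilon\Delta$ pass with probability at least $1/2$. Abilities below $\theta_t-2\varepsilon\Delta$ pass with probability at most $x$.

At the target rate $\lambda'$, the surplus from keeping a worker after $t'$ is nonnegative for $\theta\ge\theta_t-2\varepsilon\Delta$. It is at least $\varepsilon\Delta H/4$ for $\theta\ge\theta_t-\varepsilon\Delta$, and its negative part has mean $\lesssim\Delta H$. The surplus of this rule at $\lambda'$ is therefore at least
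$$x\Delta H\big(c\,\varepsilon\,5^{-L}e^{c\varepsilon y}/y-C\varepsilon^{-2}y^3\big).$$
We have $\varepsilon\ge\eta\ge y^{-1/3}$ and $L\lesssim y^{1/3}\ln y$, so this is positive for small $c_0$. A one-review rule then reaches $\lambda'$, contrary to our supposition. This proves (22).

(ii) Put $\Delta=C_1V_1$ for a large absolute constant $C_1$. By (3) and Lemma 7(ii), it suffices to verify (20).

If $\sigma\le\kappa$, then (21) gives $H\,\mathbb E[\theta;\theta\ge a]\lesssim H\sigma^3a^{-2}\lesssim Ba^{-2}$.

If $\sigma>\kappa$, then $\kappa<\sigma\lesssim V_1$ by (21) and (3). Fix $a\ge a_*$ with $\alpha=\mathbb P(\theta\ge a)>0$, and put $y=\ln(e/\alpha)$. Log-concavity gives $\mathbb P(\theta\ge a/2)\ge\sqrt{\alpha/2}$. Apply Lemma 7(i) at $a/2$, with $k=1$ and $N=1/\alpha$:
$$Ha\sqrt\alpha\lesssim V_1\big((1+a^{-2})y+H\alpha\big).$$
Since $a\ge16C_1V_1$, the last term can be absorbed into the left side. Therefore
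$$H\,\mathbb E[\theta;\theta\ge a]\lesssim Ha\,\alpha y\lesssim V_1(1+a^{-2})\sqrt\alpha\,y^2\lesssim V_1(1+a^{-2}),$$
which is (20). ∎
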